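# Jacobian Spectra of Arbitrarily Wired ReLU Networks Are Minimum-Cost Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular values of the input-output Jacobian at initialization describe in which directions gradients explode or vanish. They are well understood for chains of layers or residual blocks, but the search spaces of *neural architecture search* (NAS) consist of general acyclic graphs. For such graphs there has been *(a)* no description of the spectrum at finite width and arbitrary depth, *(b)* no counterpart of the product rule that gives the limiting spectrum of a chain, and *(c)* no rule for allocating width to improve conditioning. We resolve these problems for Gaussian ReLU networks with a single convex flow problem on the graph. *(a)* The logarithmic contraction of $k$-dimensional volume is the cost of routing $k$ units of flow, up to changing each layer by at most two neurons and an additive error that is independent of the graph. *(b)* The logarithm of the limiting $S$-transform is the marginal cost of this flow. *(c)* The optimal width of a layer is proportional to the probability that a length-tilted random path visits it. With a larger error term, the flow formula also covers identity shortcuts.

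## 1 Introduction

A network whose Jacobian has both very large and very small singular values transmits gradients unevenly. This is the usual formulation of the *exploding and vanishing gradient problem*. For a chain of very wide layers, the Jacobian is a product of random matrices, and its spectrum is found by multiplying $S$-transforms [2]. Hanin [3] asked which architectures suffer from the problem at finite width. He answered an entrywise version for fully connected networks and left the spectral version for later work. Hanin and Nica [4] also asked how far their finite-width theory extends to other architectures.

When layers branch and merge, the Jacobian is a sum of possibly exponentially many products with shared factors. This creates three difficulties. Firstly, finite-size analyses of chains write a log-determinant as a sum of independent terms, which is no longer possible. Secondly, $S$-transforms no longer multiply. Thirdly, without a tractable formula there is no objective for choosing the widths.

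Our question is motivated by the analysis of training-free NAS by Shu et al. [1]. They reduce several gradient statistics to the trace of a Gram matrix. They then compute that matrix for a sum and for a product of Gaussian layers, and observe that the product is isotropic only in expectation. Topology therefore affects conditioning in a way that the expected trace misses. We study the trace of *every exterior power* of the Gram matrix of the Jacobian. These traces determine all the singular values, and their expectations count flows through the architecture.

This lets us address the three difficulties in turn. We first bound each exterior trace from both sides by a flow cost, for every graph and all widths (Sec. 4.2). We then derive individual singular values and the exact limiting spectrum (Sec. 4.3), and treat particular topologies and shortcuts (Sec. 4.4). Finally, we solve the resulting width allocation problem (Sec. 5).

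## 2 Related Works

The limiting Jacobian spectrum was computed for chains in [2], with rigorous treatments in [6, 7], and for residual chains in [8]. Chhaibi et al. [9] use it to score fully connected architectures. For a fixed graph, general free probability gives the existence of a limit and matrix-valued fixed-point equations for it [7, 10]. It does not give estimates uniform over graphs. When depth also grows, the closest results concern products of square matrices [11, 12, 13]. Other finite-width analyses follow gradient norms or kernel entries in chains [3, 4, 5], ResNets and DenseNets [14], or signal strength in linear recurrences [15]. Chen et al. [16] study general graphs at infinite width. To our knowledge, the flow formula and spectral bounds uniform over all graphs are new.

Our proofs use several established ideas. The symmetry that decouples ReLU masks is from [3, 5], and the use of Wishart determinants for volume growth is from [11]. Differential operators for expected determinants appear in [17]. Our lower bound on these expectations follows Gurvits' capacity method [18] and is related to Bethe bounds for matchings [19]. The link between symmetric polynomials and the $S$-transform is developed in [20]. We combine these tools with a harmonic-mean comparison (Lemma A.2), which turns expectations into high-probability bounds without accumulating an additive error along the graph.

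## 3 Notations and Backgrounds

### 3.1 Networks on Acyclic Graphs

An architecture is a directed acyclic graph with edge set $E$ and vertices $0,\dots,N$ in topological order. Every vertex lies on a path from the input $0$ to the output $N$. Let $L$ be the largest number of edges on such a path. Vertex $v$ has width $n_v$, with $n_0=d$. At a fixed input $h_0\in\mathbb R^d$, the network computes
$$h_v=\phi_v\Big(b_v+\sum_{u\to v}W_{uv}h_u\Big),$$
where each $\phi_v$ is either ReLU or the identity. All parameters are independent. The entries of $W_{uv}$ are $\mathcal N(0,w_{uv})$ for arbitrary $w_{uv}>0$. As in [3], the biases have symmetric laws without atoms.

Write $J_v=\partial h_v/\partial h_0$ and $G_v=J_v^\top J_v$. The squared singular values of interest are the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $G=G_N$.

Let $m_v$ be the number of active neurons at $v\ge1$, with $m_v=n_v$ at linear vertices. At ReLU vertices these counts are independent $\mathrm{Bin}(n_v,1/2)$ variables (Lemma A.1).

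### 3.2 Exterior Traces as Training-Free Metrics

For $0\le k\le d$, define
$$\mathcal M_k=\binom dk^{-1}\operatorname{tr}(\wedge^kG)=\binom dk^{-1}\sum_{|I|=k}\prod_{i\in I}\lambda_i .$$
This is the mean squared expansion of $k$-dimensional volume. The metric $\mathcal M_1$ is the Jacobian analogue of the squared trace metric of [1], and $\mathcal M_d=\det G$. We will use
$$\mathcal M_k\le\lambda_1\cdots\lambda_k\le\binom dk\mathcal M_k,\qquad \det(I+sG)=\sum_k\binom dk\mathcal M_ks^k. \tag{1}$$

## 4 Theoretical Analyses of the Jacobian Spectrum

### 4.1 A Flow Problem on the Architecture

A *flow of value $k$* assigns real numbers $k_{uv}\ge0$ to the edges, sends $k$ units from $0$ to $N$, and is conserved at the other vertices. Let $k_v$ be the amount passing through $v$, so that $k_0=k_N=k$. For real capacities $m=(m_v)_{v\ge1}$, put
$$\Lambda_{m_v}(j)=\int_0^j\log(m_v-t)\,dt$$
and
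$$C_m(k)=\min_{\substack{\text{flows of value }k\\ k_v\le m_v}}\ \sum_{u\to v}k_{uv}\log\frac{k_{uv}}{w_{uv}k_u}-\sum_{v\ge1}\Lambda_{m_v}(k_v). \tag{2}$$
Terms with zero flow vanish, and an infeasible problem has value $+\infty$.

This is a convex program in $|E|$ variables, however wide the layers are. Its value is convex in $k$ and nonincreasing in each capacity. The first sum charges for the choice of routes, and the second accounts for congestion.

### 4.2 A Two-Sided Bound Induced by the Flow

Set $m_v^+=m_v+1$ and $m_v^-=\max(m_v-2,0)$.

**Theorem 1.** *For every architecture, all widths and variances, and every integer $1\le k\le d$,*
$$\mathbb E[\mathcal M_k\mid m]\le e^{-C_{m^+}(k)},\qquad \mathbb E[\mathcal M_k^{-1}\mid m]\le e^{C_{m^-}(k)}.$$
*Consequently, conditionally on $m$, with probability at least $1-2e^{-t}$,*
$$-C_{m^-}(k)-t\ \le\ \log\mathcal M_k\ \le\ -C_{m^+}(k)+t .$$

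Appendix A.1 contains the proof. No relation between depth and width is assumed. Some gap between the two capacities is unavoidable: in a linear chain with $d=1$, the variable $\log\mathcal M_1$ is a sum of $L$ independent terms, and its fluctuations grow with $L$.

### 4.3 Concrete Guarantees for Singular Values

**The finite-width scenario.** Write $C=C_m$ and let $C'$ denote any subgradient. Individual singular values are governed by this marginal cost.

**Corollary 1.** *Let $1\le r<k$ be integers with $k+r\le d$ and $C_{m^-}(k+r)<\infty$. Put $\Gamma=\max_{j\le k+r}\{C_{m^-}(j)-C_{m^+}(j)\}$, the maximum being over integers. Conditionally on $m$, with probability at least $1-3e^{-t}$,*
$$-C'(k+r)-\eta\le\log\lambda_k\le-C'(k-r)+\eta,\qquad \eta=\frac{2\Gamma+2t+k\log(ed/k)}{r}.$$
*If $m_{\min}=\min_vm_v\ge8$ and $k+r\le m_{\min}/2$, then $\Gamma\le12(k+r)L/m_{\min}$.*

The proof is in Appendix A.2. Under the last condition, if $k$ and $r$ are proportional to $d$ and $t\le d$, then $\eta=O(1+L/d)$ for every graph. In a chain, the logarithms of the singular values spread over a range of order $L$. The error $\eta$ is thus negligible on that scale whenever depth and width both grow, at any relative rate.

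**The infinite-width scenario.** Fix the graph and let $d\to\infty$ with $w_{uv}=\omega_{uv}/d$ and $\mathbb Em_v/d\to\mu_v\in(0,\infty)$. Let $c(x)$ be the cost (2) with variances $\omega$ and capacities $\mu$. Let $x_*$ be the smaller of $1$ and the maximum feasible flow value, and put $\operatorname{Ent}(x)=-x\log x-(1-x)\log(1-x)$.

For a law $\nu$ on $[0,\infty)$, the $S$-transform is defined by $S_\nu(-x)=s(1-x)/x$, where $s>0$ solves $\int\frac{s\lambda}{1+s\lambda}\,d\nu=x$.

**Corollary 2.** *The empirical law of $\lambda_1,\dots,\lambda_d$ converges weakly in probability to the law $\nu$ determined by*
$$\int\log(1+s\lambda)\,d\nu=\max_{0\le x\le x_*}\{x\log s+\operatorname{Ent}(x)-c(x)\},\qquad s>0. \tag{3}$$
*It satisfies $\nu(\{0\})=1-x_*$ and*
$$\log S_\nu(-x)=c'(x),\qquad 0<x<x_*.$$
*Moreover, $\lambda_1$ and $\lambda_d$ converge in probability to the endpoints of its support.*

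The proof is in Appendix A.3. In a chain there is only one flow of each value. The costs then add, which recovers the product rule of [2].

### 4.4 Connection to Architecture Topology

In this section and the next, we evaluate the cost at the nominal capacities $\bar m_v=\mathbb Em_v$ unless stated otherwise. Consider the critical initialization
$$w_{uv}=a_{uv}/\bar m_v,\qquad \sum_{u\to v}a_{uv}=1,$$
for which $\mathbb EG=I$. The products $P(\gamma)=\prod_{uv\in\gamma}a_{uv}$ define a probability law on input-output paths.

A flow likewise defines a path law $Q$ by walking backwards with transition probabilities $k_{uv}/k_v$. Conservation gives $Q(v\in\gamma)=k_v/k$ and $\sum k_{uv}\log k_u=\sum k_{uv}\log k_v$. The objective in (2) therefore equals
$$k\,\mathrm{KL}(Q\Vert P)+\sum_{v\ge1}\bar m_v\,\psi\!\left(\frac{k\,Q(v\in\gamma)}{\bar m_v}\right),\qquad \psi(x)=x+(1-x)\log(1-x). \tag{4}$$
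Here $x^2/2\le\psi(x)\le x^2$ on $[0,1]$.

The table gives the cost for $\ell$ hidden layers of capacity $\bar m$ with uniform shares $a_{uv}$. The common output term is omitted.

| Topology | Cost |
|---|---|
| Deep: layers in series | $\ell\bar m\,\psi(k/\bar m)$, for $k\le\bar m$ |
| Wide: layers in parallel | $\ell\bar m\,\psi(k/(\ell\bar m))$, for $k\le\ell\bar m$ |
| Dense: all forward edges | at most $(\pi^2/6-1)k^2/\bar m$, for $k\le2\bar m$ |

The second row follows by symmetry and convexity. For the third, take $Q=P$. The first entry of the backward walk into $\{0,\dots,v\}$ is uniform, so $P(v\in\gamma)=1/(v+1)$. The first two rows quantify, for the Jacobian, the advantage of wide over deep topologies noted in [1]: their costs differ by a factor of order $\ell^2$.

We can also allow *shortcuts*. A shortcut is an additional edge $u\to v$ carrying the deterministic matrix $\sqrt{w_{uv}}\,I$, where $v$ is linear and $n_u=n_v$. Each vertex may receive at most one. This includes residual blocks $h\mapsto h+W_2\,\mathrm{ReLU}(W_1h+b)$ at any scale.

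Let $\iota_v$ be the flow on the shortcut into $v$, or zero if there is none. Modify (2) by replacing $\Lambda_{m_v}(k_v)$ with $\Lambda_{m_v}(k_v)-\Lambda_{m_v}(\iota_v)$. Let $C_m^{\mathbb Z}(k)$ be the minimum over integer flows at the realized capacities $m$.

**Theorem 2.** *For networks with shortcuts and arbitrary variances,*
$$-C_m^{\mathbb Z}(k)-\Delta\le\mathbb E[\log\mathcal M_k\mid m]\le\log\mathbb E[\mathcal M_k\mid m]\le-C_m^{\mathbb Z}(k)+\Delta,$$
*where $\Delta=K|E|\log(2\max_{v\ge0}n_v)$ and $K$ is an absolute constant. In the infinite-width scenario with fixed shortcut weights, the empirical spectrum converges weakly in probability to the law given by (3) with the modified cost.*

The proof is in Appendix A.4.

## 5 Training-Free Search for Layer Widths

Since $\mathbb EG=I$ at criticality, a smaller cost means that less volume is lost at the same mean squared gain. We therefore fix the graph, the shares $a_{uv}$ and the output width, and minimize $C_{\bar m}(k)$ over real hidden capacities with total $B$.

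Assume that there is a hidden vertex. Let $|\gamma|$ count the hidden vertices of a path, and put $P_\beta(\gamma)\propto P(\gamma)e^{-\beta|\gamma|}$.

**Theorem 3.** *Suppose $0<k\le\bar m_N$ and $k\min_\gamma|\gamma|<B$. There is a unique $\beta>0$ such that $k\,\mathbb E_{P_\beta}|\gamma|=B(1-e^{-\beta})$. The allocation*
$$\bar m_v=B\,\frac{P_\beta(v\in\gamma)}{\mathbb E_{P_\beta}|\gamma|}$$
*is optimal, and its cost is*
$$\bar m_N\psi(k/\bar m_N)-k\log\mathbb E_Pe^{-\beta|\gamma|}-B(e^{-\beta}-1+\beta).$$

The proof is in Appendix A.5. For a given $\beta$, all the visit probabilities follow from one forward and one backward pass over the graph. Bisection thus finds the allocation with $O(|E|)$ operations per step and without sampling any weights.

The optimal cost depends on the wiring only through the law of the path length. If every path has $\ell$ hidden vertices, the optimal capacities are proportional to $P(v\in\gamma)$ for every $k$. By Corollary 2, every such wiring then has exactly the limiting spectrum of the fully connected network with $\ell$ hidden layers of capacity $B/\ell$.

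## 6 Conclusion & Discussion

One flow problem *(a)* controls the Jacobian spectrum of every Gaussian ReLU network on an acyclic graph at finite size, *(b)* gives its exact limit, and *(c)* identifies the best allocation of width.

The model excludes weight sharing, normalization layers, and shortcuts that feed directly into a ReLU. The window in Theorem 1 is narrow relative to the congestion cost when the layers in use carry many units of flow. It is not sharp when they carry only a few. Accordingly, we identify the two extreme singular values exactly only for a fixed graph without shortcuts.

## Appendix A Proofs

We write $(m)_j=m(m-1)\cdots(m-j+1)$, and square brackets extract coefficients. The law $\mathcal W(m,R)$ is that of $\sum_{i\le m}r_ir_i^\top$ for independent $r_i\sim\mathcal N(0,R)$. We set $w_{uv}=0$ on non-edges.

### A.1 Proof of Theorem 1

#### A.1.1 Reducing to an Expected Determinant

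**Lemma A.1.** *The counts $m_v$ are independent, and are $\mathrm{Bin}(n_v,1/2)$ at ReLU vertices. We have $G_0=I$. Given $m$ and $G_0,\dots,G_{v-1}$, the matrix $G_v$ has law $\mathcal W(m_v,R_v)$, where $R_v=\sum_uw_{uv}G_u$.*

*Proof.* Condition on the parameters of earlier vertices. Let $z_i$ be the preactivation of neuron $i$ at $v$, and let $r_i$ be its input gradient. The pairs $(z_i,r_i)$ are independent, $r_i\sim\mathcal N(0,R_v)$, and $z_i\ne0$ almost surely.

Negating the incoming weights and bias of neuron $i$ preserves their law and $r_ir_i^\top$, and flips the sign of $z_i$. The signs are therefore fair coins independent of the matrices $r_ir_i^\top$. Since $G_v$ is the sum of these matrices over active neurons, this gives the conditional law of $(m_v,G_v)$. The law of each count does not depend on the past, so conditioning on later counts has no effect. ∎

From now on we condition on $m$. The metric $\mathcal M_k$ is the average of the principal $k\times k$ minors of $G$. Each minor is distributed as $\det G_N$ in the recursion of Lemma A.1 started from $G_0=I_k$. We work with this $k$-dimensional recursion.

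Define
$$D_v=\sum_{u<v}w_{uv}\partial_{x_u},\qquad p_0=x_0^k,\qquad p_v=(1+x_vD_v)^{m_v}p_{v-1},$$
and let $A(m)=p_N(0,\dots,0,1)$. These polynomials are homogeneous of degree $k$ and have nonnegative coefficients.

**Lemma A.2.** *$\mathbb E\mathcal M_k=A(m)$ and $\mathbb E\mathcal M_k^{-1}\le1/A(m^-)$.*

*Proof.* Let $\mathsf P_v(x)=\det(\sum_{u\le v}x_uG_u)$. Condition on the past and write each earlier $G_u$ as a sum of rank-one matrices $bb^\top$. For $S\succeq0$ and $|\alpha|+j=k$, the Cauchy–Binet formula gives
$$[x^\alpha\xi^j]\det\Big(\sum_{u<v}x_uG_u+\xi S\Big)=\sum_T\operatorname{vol}(T)^2\det(U_T^\top SU_T). \tag{5}$$
Here $T$ ranges over linearly independent choices of $\alpha_u$ vectors from each $G_u$. The $j$ columns of $U_T$ are an orthonormal basis of $T^\perp$.

By the Bartlett decomposition, $\det(U_T^\top G_vU_T)$ is distributed as
$$\det(U_T^\top R_vU_T)\prod_{i=0}^{j-1}\chi^2_{m_v-i}$$
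with independent factors, and is zero if $j>m_v$. The product of chi-squares has mean $(m_v)_j$. Taking $S=R_v$ in (5) gives the coefficient $[x^\alpha]D_v^j\mathsf P_{v-1}/j!$. Hence
$$\mathbb E[\mathsf P_v\mid\text{past}]=(1+x_vD_v)^{m_v}\mathsf P_{v-1}.$$
Iterating and extracting the coefficient of $x_N^k$ proves the first claim.

For $Y\ge0$, let $\mathsf H[Y]=1/\mathbb E[Y^{-1}]$ be its harmonic mean. This functional is monotone and positively homogeneous, and it satisfies the tower property. It is also superadditive. Indeed, if $a=\mathsf H[Y]$ and $b=\mathsf H[Y']$ are positive, then Cauchy–Schwarz gives
$$\frac{(a+b)^2}{Y+Y'}\le\frac{a^2}{Y}+\frac{b^2}{Y'},$$
and the right side has mean $a+b$. If $ab=0$, monotonicity suffices. No independence is needed.

Since $\mathsf H[\chi_r^2]=\max(r-2,0)$, the product of chi-squares has harmonic mean $(m_v^-)_j$. Superadditivity in (5) gives, coefficient by coefficient,
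$$\mathsf H[\mathsf P_v\mid\text{past}]\ge(1+x_vD_v)^{m_v^-}\mathsf P_{v-1}.$$
The operator on the right has nonnegative entries in the monomial basis. The tower property and superadditivity therefore give
$$\mathsf H[\mathsf P_v]\ge(1+x_vD_v)^{m_v^-}\mathsf H[\mathsf P_{v-1}].$$
By induction, $\mathsf H[\det G_N]\ge A(m^-)$. A final application of superadditivity passes this bound to the average of the principal minors. ∎

#### A.1.2 Estimating the Expected Determinant

For $r>0$, define
$$H_m(r)=\max_{0\le j\le m}\{\Lambda_m(j)-j\log r\}.$$
For $m>0$ and $0<z\le1$, the maximum defining $H_m(mz)$ is attained at $j=m(1-z)$. This gives
$$H_m(mz)=m\,h(z),\qquad h(z)=z-1-\log z. \tag{6}$$

**Lemma A.3.** *Let $q$ be a polynomial with nonnegative coefficients, let $\xi>0$, and let $m\ge0$ be an integer. Put $Z=((1+\xi\partial)^mq)(0)$. Then*
$$Z\le\inf_{y>0}q(y)e^{H_{m+1}(y/\xi)}.$$
*If $q$ is also real-rooted and $q(0)>0$, then*
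$$Z\ge\inf_{y>0}q(y)e^{H_m(y/\xi)}.$$

*Proof.* Write $q(y)=\sum_jq_jy^j$. Then $Z=\sum_{j\le m}(m)_j(\xi/y)^jq_jy^j$. The upper bound follows from $\log(m)_j\le\Lambda_{m+1}(j)$.

For the lower bound, the case $m=0$ follows by letting $y\downarrow0$. Let $g$ be any real-rooted polynomial with nonnegative coefficients and $g(0)>0$. It is log-concave on $[0,\infty)$. For $y\ge0$, put $\tau=\xi g'(y)/g(y)$ and $z=1/(1+\tau)$. Then
$$\log g(y+\xi z)+h(z)\le\log g(y)+z\tau+h(z)=\log\big((1+\xi\partial)g\big)(y).$$
The operator $1+\xi\partial$ preserves this class of polynomials, by Rolle's theorem applied to $e^{y/\xi}g(y)$. Removing its $m$ factors one at a time yields $z_1,\dots,z_m\in(0,1]$ with
$$\log Z\ge\log q\Big(\xi\sum_iz_i\Big)+\sum_ih(z_i).$$
Convexity of $h$ and (6) complete the proof. ∎

**Lemma A.4.** *For all nonnegative integer capacities, $e^{-C_m(k)}\le A(m)\le e^{-C_{m^+}(k)}$.*

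*Proof.* We first show that each $p_v$ is *stable*, meaning nonzero when all its variables lie in the open upper half-plane. This holds for $x_0^k$. If $p$ is stable, factoring it in one variable shows that $\operatorname{Im}(\partial_{x_u}p/p)\le0$. Hence $\operatorname{Im}(D_vp/p)\le0<\operatorname{Im}(-1/x_v)$, so $(1+x_vD_v)p$ is stable.

For $x\ge0$ with $x_0>0$, consider
$$q(y)=p_{v-1}\big((x_u+yw_{uv})_{u<v}\big).$$
It has nonnegative coefficients and $q(0)\ge x_0^k>0$. It is real-rooted: this follows from stability for a strictly positive direction, and from Hurwitz's theorem for a nonnegative one. Moreover, $p_v(x,\xi)=((1+\xi\partial)^{m_v}q)(0)$.

Start at $p_N(\epsilon,0,\dots,0,1)$ and apply Lemma A.3 for $v=N,N-1,\dots,1$. Eliminating $v$ introduces a variable $y_v>0$ and adds $w_{uv}y_v$ to each earlier coordinate. When $v$ is eliminated, its own coordinate is $\xi_v$, where
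$$\xi_N=1,\qquad \xi_u=\sum_{v>u}w_{uv}y_v>0\quad(u<N).$$
The process ends at $(\epsilon+\xi_0)^k$. Letting $\epsilon\downarrow0$, we obtain
$$\Psi_m\le\log A(m)\le\Psi_{m^+},\qquad \Psi_m=\inf_{y>0}\Big\{k\log\xi_0+\sum_{v\ge1}H_{m_v}(y_v/\xi_v)\Big\}.$$

It remains to show that $\Psi_m=-C_m(k)$. Expand each $H_{m_v}$ as a maximum over $k_v\in[0,m_v]$, and set $k_0=k$. For $u<N$, the Gibbs variational formula gives
$$k_u\log\xi_u=\max\Big\{\sum_{v:\,u\to v}k_{uv}\log\frac{w_{uv}y_vk_u}{k_{uv}}:\ k_{uv}\ge0,\ \sum_vk_{uv}=k_u\Big\}.$$
Thus $\Psi_m$ is the infimum over $y$ of the maximum of
$$-\text{(objective in (2))}+\sum_{v\ge1}\Big(\sum_uk_{uv}-k_v\Big)\log y_v$$
over a nonempty compact convex set. This function is continuous and concave on that set, and affine in $\log y$. Sion's minimax theorem allows us to exchange the infimum and the maximum. The inner infimum is then $-\infty$ unless flow is conserved at every vertex, which leaves $-C_m(k)$. ∎

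Lemma A.2, together with Lemma A.4 at $m$ and at $m^-$, gives the two moment bounds. Markov's inequality gives the probability bound and proves Theorem 1. ∎

### A.2 Proof of Corollary 1

Let $T_j=\sum_{i\le j}\log\lambda_i$. We have $C_{m^+}\le C\le C_{m^-}$. By (1) and three one-sided applications of Theorem 1, with probability at least $1-3e^{-t}$,
$$T_{k\pm r}\ge-C(k\pm r)-\Gamma-t,\qquad T_k\le-C(k)+\Gamma+t+k\log(ed/k).$$
Since the eigenvalues are ordered,
$$\frac{T_{k+r}-T_k}{r}\le\log\lambda_k\le\frac{T_k-T_{k-r}}r.$$
Convexity of $C$ gives the first claim.

A flow of value $j$ on an acyclic graph decomposes into paths, so $k_v\le j$ and $\sum_{v\ge1}k_v\le jL$. If $j\le m_{\min}/2$ and $m_{\min}\ge8$, every such flow is feasible for both $m^-$ and $m^+$, and
$$\Lambda_{m_v+1}(k_v)-\Lambda_{m_v-2}(k_v)\le\frac{3k_v}{m_{\min}/2-2}\le\frac{12k_v}{m_{\min}}.$$
Summing over $v$ bounds $\Gamma$. ∎

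### A.3 Proof of Corollary 2

By Hoeffding's inequality and Borel–Cantelli, we may condition on a sequence of counts with $m_v/d\to\mu_v$. Dividing flows and capacities by $d$, and replacing $w$ by $\omega$, divides the objective in (2) by $d$.

Apply Theorem 1 to all $k$ with $t=2\log d$. By (1), up to an error $O(\log d/d)$, the quantity $d^{-1}\log\det(I+sG)$ lies between
$$\max_{0\le k\le d}\Big\{\frac kd\log s+\operatorname{Ent}(k/d)-\frac1dC_{m^\mp}(k)\Big\}.$$
Both maxima converge to the right side of (3). The upper limit follows from compactness and the joint continuity of the objective in flows and capacities. For the lower limit, multiply an optimal flow by $1-\epsilon$, scale its value down to a multiple of $1/d$, and let $\epsilon\downarrow0$ after $d\to\infty$.

Call the limit $\Phi(\theta)$, where $\theta=\log s$. Since $c-\operatorname{Ent}$ is strictly convex, the maximizer $x(s)$ is unique and $\Phi'(\theta)=x(s)$. Convergence of convex functions gives convergence of their derivatives:
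$$\frac1d\sum_i\frac{s\lambda_i}{1+s\lambda_i}\longrightarrow x(s).$$
As $\operatorname{Ent}-c$ is bounded above, $x(s)\to0$ when $s\to0$. This gives tightness. The displayed limits determine the Stieltjes transform on the negative axis, so the empirical laws converge to a law $\nu$. Integrating in $\theta$ gives (3).

The slope of $\operatorname{Ent}$ at zero is infinite, so $x(s)>0$ and $\nu\ne\delta_0$. By (3), $\Phi$ is then strictly convex, and its derivative has range $(0,1-\nu(\{0\}))$. Its convex conjugate is $c-\operatorname{Ent}$ on $[0,x_*]$. It follows that $x_*=1-\nu(\{0\})$, that $c$ is differentiable on $(0,x_*)$, and that
$$c'(x)=\log s+\log\frac{1-x}{x}=\log S_\nu(-x)\qquad\text{at }x=x(s).$$

For the extreme eigenvalues, we use strong asymptotic freeness [21]. It states that if the normalized traces and operator norms of all polynomials in a tuple of deterministic matrices converge to those of a limiting tuple with faithful trace, then the same holds almost surely after adjoining normalized GOE matrices. In particular, the spectrum of a self-adjoint polynomial converges in Hausdorff distance to the support of its limiting law.

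The recursion of Lemma A.1 is realized by a linear network of widths $m_v$. Its weights can be taken to be convergent scalar multiples of the blocks $\Pi_vY\Pi_u$ of one GOE matrix $Y$. Here the $\Pi_v$ are disjoint coordinate projections whose normalized ranks have positive limits. Thus $G$ is a polynomial in these matrices. Apply the cited result to $G+\lambda_*(I-\Pi_0)$ for any $\lambda_*\in\operatorname{supp}\nu$. ∎

### A.4 Proof of Theorem 2

**Lemma A.5.** *Let $A$ and $\Sigma\succeq0$ be $j\times j$ matrices, and let $X$ have independent standard normal entries. For $Y=\det(A+X\Sigma^{1/2})^2$,*
$$\mathbb E\log Y\ge\log\mathbb EY-4\log(3ej).$$

*Proof.* Invertible $\Sigma$ reduces to $\Sigma=I$, and the singular case follows by approximation and reverse Fatou. Let $B$ have singular values $\sigma_i$. Rotational invariance and expansion in principal minors give
$$F(t,B):=\mathbb E\det(B+\sqrt tX)^2=\sum_{S\subseteq[j]}|S|!\,t^{|S|}\prod_{i\notin S}\sigma_i^2.$$
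For $t>0$, this is a polynomial bounded below by $j!\,t^j$, and it solves $\partial_tF=\frac12\Delta_BF$. With $B_t=A+\sqrt{1-t}\,X$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\log F(t,B_t)=\tfrac12\mathbb E\Vert\nabla_B\log F(t,B_t)\Vert_F^2. \tag{7}$$

For invertible $B$, normalize the summands of $F$ to a law $\pi$ on subsets. Comparing $S$ with $S\cup\{i\}$ shows that
$$\frac{\pi(i\notin S)}{\sigma_i^2}=\mathbb E_\pi\frac{\mathbf 1\{i\in S\}}{t|S|}.$$
Therefore
$$\Vert\nabla_B\log F\Vert_F^2=4\sum_i\frac{\pi(i\notin S)^2}{\sigma_i^2}\le\frac4t\,\pi(S\ne\varnothing).$$
Also $1/\pi(\varnothing)\le\sum_{r\ge0}(t\Vert B^{-1}\Vert_F^2)^r$, so $\pi(S\ne\varnothing)\le\min(1,t\Vert B^{-1}\Vert_F^2)$.

We have $\Vert B_t^{-1}\Vert_F^2=\sum_i\rho_i^{-2}$, where $\rho_i$ is the distance from row $i$ to the span of the other rows. For $t\le1/2$, the Gaussian density bound gives $\mathbb P(\rho_i\le r)\le3r/2$. Hence $\mathbb E\min(1,t/\rho_i^2)\le3\sqrt t$.

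It follows that (7) is at most $(2/t)\min(1,3j\sqrt t)$ throughout $(0,1)$. The integral of this bound is $4\log(3ej)$. Reverse Fatou as $t\downarrow0$ completes the proof. ∎

We now prove the theorem. Condition on $m$ and restrict to $k$ input coordinates, as before. Let $R_v$ include only the Gaussian edges. A vertex with a shortcut of weight $w$ from $p$ has $J_v=\sqrt wJ_p+XR_v^{1/2}$. By rotational invariance, the law of $G_v$ depends only on $G_p$ and $R_v$. At all other vertices, the proof of Lemma A.1 applies unchanged.

Independent vectors $b_1,\dots,b_j\in\mathbb R^j$ satisfy
$$\mathbb E\det(b_1,\dots,b_j)^2=[z_1\cdots z_j]\det\Big(\sum_iz_i\,\mathbb Eb_ib_i^\top\Big).$$
Apply this to every $j$-row minor of $J_vU$, where $U$ has $j$ columns. Suppose that a specified set of $l$ rows contributes its deterministic part. The other rows can be chosen and ordered in $(m_v-l)_{j-l}$ ways. Hence
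$$\mathbb E[\det(U^\top G_vU)\mid\text{past}]=\sum_l(m_v-l)_{j-l}\,[z^ly^{j-l}]\det\big(U^\top(zwG_p+yR_v)U\big).$$
Insert this into (5), iterate, and expand the substitutions by the multinomial theorem. The result is
$$\mathbb E\mathcal M_k=\sum_{\substack{\text{feasible integer}\\\text{flows of value }k}}\ \prod_{u<N}k_u!\ \prod_{u\to v}\frac{w_{uv}^{k_{uv}}}{k_{uv}!}\ \prod_{v\ge1}(m_v-\iota_v)_{k_v-\iota_v}.$$
There are at most $(k+1)^{|E|}$ terms. By Stirling's formula, the logarithm of each is minus its modified cost, up to $O(|E|\log(2\max_vn_v))$. Thus $\log\mathbb E\mathcal M_k$ is within this error of $-C_m^{\mathbb Z}(k)$. If there is no feasible flow, then $\mathcal M_k=0$ almost surely.

The geometric mean $\exp\mathbb E\log$ is monotone, positively homogeneous and superadditive, and it satisfies the tower property. We may therefore repeat the induction in Lemma A.2 with this mean. Each coefficient in (5) is a nonnegative combination of squared minors to which Lemma A.5 applies. Each vertex loses a factor of at most $(3ek)^4$, so
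$$\mathbb E\log\mathcal M_k\ge\log\mathbb E\mathcal M_k-4N\log(3ek).$$
Since $N\le|E|$, the finite-size statement follows.

For the limit, Markov's inequality applied to (1) gives the upper bound in (3). For the lower bound, shrink an optimal flow by $1-\epsilon$, multiply it by $d$, decompose it into paths, and round each path weight down. Let $k$ be the value of this integer flow. The variable $Z=\log(\mathbb E\mathcal M_k/\mathcal M_k)$ satisfies $\mathbb Ee^{-Z}=1$ and $\mathbb EZ=O(\log d)$. Hence $\mathbb E|Z|=O(\log d)$, and $Z/d\to0$ in probability. The $k$th term of (1) gives the required lower bound as $\epsilon\downarrow0$.

Weak convergence follows as in Appendix A.3, using the dense set of points at which the convex limit $\Phi$ is differentiable. ∎

### A.5 Proof of Theorem 3

Put $\ell_\beta=\mathbb E_{P_\beta}|\gamma|$. This is positive, continuous and nonincreasing in $\beta$, and it tends to $\min_\gamma|\gamma|$. The function $B(1-e^{-\beta})$ increases strictly from $0$ to $B$. The equation for $\beta$ therefore has a unique positive solution, and at this solution $\psi'(k\ell_\beta/B)=\beta$.

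Take any allocation and any feasible flow, with path law $Q$. Jensen's inequality and the tangent inequality for $\psi$ give
$$\sum_{0<v<N}\bar m_v\psi(k_v/\bar m_v)\ \ge\ B\psi\Big(\frac{k\,\mathbb E_Q|\gamma|}B\Big)\ \ge\ B\psi\Big(\frac{k\ell_\beta}B\Big)+k\beta\big(\mathbb E_Q|\gamma|-\ell_\beta\big).$$
The Gibbs variational formula gives
$$\mathrm{KL}(Q\Vert P)+\beta\,\mathbb E_Q|\gamma|\ge-\log\mathbb E_Pe^{-\beta|\gamma|}.$$
Substituting both inequalities into (4), with $k\ell_\beta=B(1-e^{-\beta})$, shows that the stated cost is a lower bound.

The law $P_\beta$ is proportional to a product of edge weights, so it is Markov and arises from a flow. Under the stated allocation, this flow has $k_v/\bar m_v=1-e^{-\beta}<1$ at every hidden vertex. It is therefore feasible, and all the inequalities above are equalities. ∎
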